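# Anytime Optimality in Repeated Matching: How Long Can It Last?

Claude

*Autonomous unpublished manuscript*

## Abstract

In repeated matching, the same goods are matched to the same agents in every round. A sequence of matchings is *anytime optimal* if, after each round, its worst-off agent is as well off as she could be under any sequence. Lim, Neoh, and Teh showed that such a sequence may fail to exist already for two rounds, and that deciding existence is coNP-hard. We ask how late the first failure can come. With $n$ agents and values in $\{0,1,2\}$, the answer is $\mathrm{Ack}(\Theta(n))$ rounds, where $\mathrm{Ack}$ is the Ackermann function. Deciding whether anytime optimality can be maintained forever is EXPSPACE-complete. Deciding whether it can be maintained up to a round given in binary is PSPACE-complete, even for a constant number of agents and goods. The lower bounds come from a simulation of vector addition systems by repeated matching. Three values are necessary: with two, anytime optimality never fails.

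## 1 Introduction

Many allocation systems have no fixed end date. A scheduler that hands out channels, machines, or shifts may be audited or stopped after any round, so it should be fair after every round.

Lim, Neoh, and Teh [2025] formalized this requirement for the maximin objective as *anytime optimality*. They proved that it can always be met for two agents, and gave three agents for whom it cannot be met for two rounds. They also proved that deciding whether it can be met is coNP-hard, using instances with three rounds.

Both negative results rest on a conflict among the first few rounds. One might expect every conflict to appear early, since the valuations never change and the optimal value eventually grows in a periodic pattern. We therefore study the *lifetime* of an instance, the largest number of rounds for which anytime optimality can be maintained, and ask:

> *How long can a finite lifetime be, and how hard is it to tell whether the lifetime is finite?*

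### 1.1 Our Results

In Section 3, we show that repeated matching with values in $\{0,1,2\}$ simulates vector addition systems (equivalently, Petri nets), using linearly many agents and three rounds per step. In our instances the optimal value at round $t\ge2$ is simply $\lfloor 4t/3\rfloor$. All of the difficulty lies in attaining these values with a single sequence.

In Section 4, we answer the first question. The longest finite lifetime with $n$ agents and values in $\{0,1,2\}$ lies between $\mathrm{Ack}(\Omega(n))$ and $\mathrm{Ack}(2n+3)$ for large $n$. Thus surviving a primitive recursive number of rounds does not guarantee surviving forever.

In Section 5, we answer the second question, and we strengthen the coNP-hardness of Lim et al. to an exact classification. In Section 6, we show that two-valued instances have infinite lifetime. This settles the binary case of their question about anytime optimality in special cases.

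| Is there an anytime optimal sequence | Two values | Values in $\{0,1,2\}$, or arbitrary values | Large constant $n$, arbitrary values |
|---|---|---|---|
| up to round $T$ (in binary)? | always | PSPACE-complete | PSPACE-complete |
| forever? | always | EXPSPACE-complete | PSPACE-complete |

### 1.2 Related Work

**Repeated matching.** Envy-based fairness in repeated matching was studied by Gollapudi et al. [2020], Caragiannis and Narang [2024], and Micheel and Wilczynski [2024]. Our model is that of Lim et al. [2025], whose coNP-hardness result is, to our knowledge, the best previous lower bound for anytime optimality. Adams and Segal-Halevi [2026] study ordinal balance conditions that must hold after every round.

**Temporal fair division.** Cookson et al. [2024] and Elkind et al. [2024] require fairness at every prefix of a sequence of arriving items. Choi et al. [2026] show that deciding the existence of an exact temporal maximin share allocation is NP-hard. In these models the input lists every round, so no failure can occur beyond the length of the input.

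**Vector addition systems.** We use the lower bound of Lipton [1976] and the upper bound of Rackoff [1978], as refined by Rosier and Yen [1986]. Finite systems with Ackermannian behavior go back to Mayr and Meyer [1981], and corresponding upper bounds are due to McAloon [1984] and Figueira et al. [2011]. We include short versions of both arguments. Our zero tests in Appendix C adapt a counting idea of Czerwiński et al. [2019]; see Draghici et al. [2024] for PSPACE-hardness of reachability in a fixed system.

If one could choose the per-round utility vectors and the targets freely, the link to these systems would be immediate. Here every matching is allowed in every round, and the instance determines its own targets. Our main contribution is a simulation under these constraints.

**Cyclic orderings of matroids.** Section 6 uses an arrangement of cyclic intervals whose existence follows from a theorem of van den Heuvel and Thomassé [2012]. We give a direct polynomial-time construction for matchings.

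## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $\mathbb N=\{0,1,\dots\}$. Vectors are compared coordinatewise.

**Instances.** An instance consists of agents $N=[n]$, a set $G$ of $m\ge n$ goods, and valuations $u_i:G\to\mathbb N$ written in binary. Rational values can be scaled to integers. The horizon is not part of the instance. Let $U=\max\{2,\max_{i,g}u_i(g)\}$.

**Matchings.** A matching is an injective map $M:N\to G$. For a sequence $S=(M^1,M^2,\dots)$, let $v_i^t(S)=\sum_{s\le t}u_i(M^s(i))$.

**Objective.** Let $\mathrm{OPT}(t)=\max_S\min_i v_i^t(S)$, with $\mathrm{OPT}(0)=0$. The *surplus* of agent $i$ at round $t$ is $v_i^t(S)-\mathrm{OPT}(t)$. A sequence is *anytime optimal up to round $T$* if no surplus is negative at any round $t\le T$.

**Lifetime.** The *lifetime* $\Lambda\in\mathbb N\cup\{\infty\}$ is the supremum of all $T$ for which such a sequence exists. By König's lemma, $\Lambda=\infty$ if and only if one infinite sequence is optimal at every round.

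**The Ackermann function.** Let $F_0(a)=a+1$ and $F_{k+1}(a)=F_k^{a}(a)$, where the superscript denotes iteration. Thus $F_1(a)=2a$ and $F_2(a)=a2^a$. Put $\mathrm{Ack}(k)=F_k(k)$.

### 2.1 Vector Addition Systems

A *vector addition system with states* (VASS) $W$ has finitely many states, $d$ counters, and finitely many transitions $(q,\delta,q')$ with $\delta\in\mathbb Z^d$. Such a transition leads from the configuration $(q,w)$ to $(q',w+\delta)$, provided that $w+\delta\ge0$. A *run* is a sequence of transitions from a given initial configuration. We write $L(W)$ for the supremum of the run lengths, which is finite if and only if there is no infinite run.

A VASS is *simple* if every transition has $\delta\in\{-1,0,1\}^d$ and $q\neq q'$. Its *size* $\|W\|$ is the total number of states, counters, transitions, and nonzero entries of updates. A VASS with one state is a *VAS*, which we identify with its set of update vectors.

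We use two published results.

- **Lipton [1976]; see also Esparza [1998].** Deciding whether a simple VASS with all counters initially zero has an infinite run is EXPSPACE-hard.
- **Rosier and Yen [1986].** For a VASS with $d$ counters, $s$ states, and $l$-bit numbers, finiteness of the set of reachable configurations is decidable in nondeterministic space $(l+\log s)\,2^{O(d\log d)}$.

Omitted proofs are in the appendix.

## 3 Simulating Vector Addition Systems

Our lower bounds all follow from the next result.

**Theorem 3.1.** *Given a simple VASS $W$ with initial counter values $w\in\mathbb N^d$, we can construct in polynomial time an instance with*
$$\lfloor \Lambda/3\rfloor=L(W)+2,$$
*where both sides may be infinite. The numbers of agents and goods are $O(\|W\|)$ and do not depend on $w$. All values lie in $\{0,1,2\}\cup\{w_c+1:c\in[d]\}$.*

We first remove the states and make the initial vector positive.

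**Lemma 3.2.** *From $W$ we can construct in polynomial time a nonempty VAS $V$ of size $O(\|W\|)$, with entries in $\{-2,-1,0,1\}$, such that $L(V)=L(W)+1$ from the initial vector $x=(w+\mathbf 1,1,\dots,1)$. The set $V$ does not depend on $w$.*

For the rest of this section, $d$ denotes the dimension of $V$.

### 3.1 The Construction

We divide time into *blocks* of three rounds. Each coordinate of $V$ is stored as the surplus of a *counter agent*. A group of *control agents* must each receive exactly $4$ per block, and any way of achieving this selects a vector $\tau\in V$. From the second block onward, each control agent also needs positive value in the first round of the block. This pushes some of them onto goods that the counter agents want, so that counter $c$ gains at most $\tau_c$.

**The selection graph.** Join two vertices by internally disjoint paths $Q_\tau$, one for each $\tau\in V$, and add a separate path $Q_*$. All paths have odd length at least $3$, and the edges of each are numbered consecutively from $1$. The resulting graph is bipartite. Call its sides $Y,Z$ and its edge set $E$.

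A perfect matching is determined by the edge it uses at one of the two joined vertices. Hence the perfect matchings are exactly the sets $\mu_\tau$, $\tau\in V$, where $\mu_\tau$ consists of the odd edges of $Q_\tau$ and $Q_*$ and the even edges of all other paths. In particular, $|Y|=|Z|$.

**Gates.** For each $c\in[d]$, create goods $f_{c0},f_{c1},f_{c2},f_{c3}$. A *gate* is a set $X\subseteq E$ together with one of these goods, its *target*. Every gate contains three even edges of $Q_*$. For each $c$, we create:

- one gate with target $f_{c0}$ and no further edges;
- one gate with target $f_{c1}$ that also contains an odd edge of $Q_\sigma$ for each $\sigma\in V$ with $\sigma_c=1$;
- for each $j\in\{2,3\}$ and each $\sigma\in V$ with $\sigma_c\le1-j$, one gate with target $f_{cj}$ that also contains an even edge of $Q_\sigma$.

We also choose distinct odd edges $e_{cj}$ of $Q_*$ for $c\in[d]$ and $j\in\{0,1,2\}$. We take the paths long enough for the gates to be pairwise disjoint, which requires only $|E|=O(\|V\|)$.

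A gate $X$ is *closed under $\tau$* if $X\cap\mu_\tau=\emptyset$. The definitions give the following property.

> $(\ast)$ Under $\tau$, exactly one gate with target $f_{cj}$ is closed if $j\le1-\tau_c$, and none is closed otherwise.

**Goods and agents.** Create a good $h_e$ for each $e\in E$, a good $g_y$ for each $y\in Y$, a *pool* of $|X|-1$ goods for each gate $X$, and three *pace goods*. A *private* good is an additional good valued by only one agent. For each edge $e$, define a set of goods $L_e$:

- if $e$ lies in a gate, $L_e$ consists of the pool and the target of that gate;
- if $e=e_{cj}$, then $L_e=\{f_{cj}\}$;
- otherwise, $L_e$ consists of a private good.

The control agents are as follows.

| Agent | Goods of value $2$ | Goods of value $1$ |
|---|---|---|
| switch $a_e$, for $e=yz\in E$ with $y\in Y$ | $h_e$ | $g_y$ |
| sensor $s_e$, for $e\in E$ | $h_e$ | those in $L_e$ |
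| vertex agent $y\in Y$ | $g_y$ | a private good |
| vertex agent $z\in Z$ | every $h_e$ with $z\in e$ | a private good |

Counter agent $c\in[d]$ values $f_{c0},f_{c1},f_{c2},f_{c3}$ at $x_c,2,2,1$, respectively. Four *pacers* value each pace good at $2$. All other values are $0$. Finally, we add one worthless good per agent, so that any agent can be left with nothing.

### 3.2 Correctness

The first lemma limits what can happen in a block.

**Lemma 3.3.** *There are positive weights $\omega_i$ on the control agents such that every matching $M$ satisfies*
$$\sum_{i\text{ control}}\omega_i\left(u_i(M(i))-\tfrac43\right)\le0.\tag{1}$$
*Moreover, suppose that every control agent receives exactly $4$ in some block.*

*(a) Each counter $c$ receives at most $4+x_c$ in this block.*

*(b) If every control agent receives positive value in the first round of the block, then there is $\tau\in V$ such that each counter $c$ receives at most $4+\tau_c$.*

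The second lemma shows that both limits are attained.

**Lemma 3.4.** *There are blocks of the following two kinds. Both give every control agent exactly $4$ and leave the pace goods to the pacers.*

*(a) An* opening block, *in which each counter $c$ receives the values $(x_c,2,2)$.*

*(b) For each $\tau\in V$, a* $\tau$-block, *in which every control agent receives positive value in the first round, and counter $c$ receives $(1,2,2)$, $(1,1,2)$, $(1,1,1)$, or $(0,1,1)$ according as $\tau_c=1,0,-1$, or $-2$.*

*Proof of Theorem 3.1.* We first compute the optimal values. Four pacers share three goods, so $\mathrm{OPT}(1)=0$. We claim that $\mathrm{OPT}(t)=\lfloor4t/3\rfloor$ for $t\ge2$. The upper bound follows from (1), since control agents have integer values.

In every sequence that we construct, the pacers take turns being left out. Each then has at least $2\lfloor3t/4\rfloor$ at round $t$. This is at least $\lfloor4t/3\rfloor$, by inspection for $2\le t\le8$ and because $(3t-3)/2\ge4t/3$ for $t\ge9$.

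After $k$ opening blocks, control agents have $4k$ and counters have at least $5k$. This proves the claim for $t=3k$. For $t=3k+2$, append the first two rounds of another opening block, which give each of these agents at least $2$. For $t=3k+1$ with $k\ge1$, append the first round of any $\tau$-block and use $5k\ge4k+1$.

Next, we show that $\Lambda\ge3(\ell+1)$ if and only if $V$ has a run of length $\ell$.

($\Leftarrow$) Given a run $\tau^1,\dots,\tau^\ell$, play an opening block followed by the blocks of $\tau^1,\dots,\tau^\ell$. No surplus is ever negative:

- Round $1$ imposes no condition.
- At round $3k$, control agents have surplus $0$, and the counters have surplus vector $x+\tau^1+\dots+\tau^{k-1}\ge0$.
- At round $3k+1$ with $k\ge1$, the optimum rises by $1$. Every control agent and counter receives at least $1$, except for counters with $\tau^k_c=-2$. These had surplus at least $2$.
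- At round $3k+2$, the optimum is $2$ less than at round $3k+3$, and nobody receives more than $2$ in the last round of a block.

($\Rightarrow$) Take a sequence that is anytime optimal up to round $3(\ell+1)$. By (1), every control agent has exactly $4k$ at round $3k$. So she receives exactly $4$ in every block, and at least $1$ in the first round of every block after the first. Lemma 3.3 gives $\tau^1,\dots,\tau^\ell\in V$ such that the counters' surplus vector at round $3(k+1)$ is at most $x+\tau^1+\dots+\tau^k$. Surpluses are nonnegative, so these vectors form a run.

Hence $\lfloor\Lambda/3\rfloor=L(V)+1=L(W)+2$. ∎

The following variant is needed once, in Appendix C.

**Remark 3.5.** Fix a counter $c$ of $W$ and an integer $D\ge1$. Change that agent's values for $f_{c0}$ and $f_{c1}$ to $x_c+1-1/D$ and $1+1/D$. Both are at least $1$, and their sum is unchanged. The only block total that changes in Lemmas 3.3 and 3.4 is hers when $\tau_c=1$, which becomes $4+1/D$. The same proof therefore gives $\lfloor\Lambda/3\rfloor=L(W)+2$ for the system in which each increment of $c$ adds only $1/D$. Multiplying all values by $D$ restores integrality.

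## 4 Finite Lifetimes

Let $\Lambda^*(n)$ be the supremum of the finite lifetimes of instances with at most $n$ agents and values in $\{0,1,2\}$.

**Theorem 4.1.** *There is a constant $C$ such that, for all sufficiently large $n$,*
$$\mathrm{Ack}(\lfloor n/C\rfloor)\le\Lambda^*(n)\le\mathrm{Ack}(2n+3).$$

### 4.1 Lower Bound

*Proof of the lower bound.* We use a standard weak computation of $F_k$. Define programs on counters $\mathsf a,\mathsf b,\mathsf c_1,\dots,\mathsf c_k$, where **loop** repeats its body any number of times and no counter may become negative. The program $R_0$ increments $\mathsf a$. The program $R_i$ consists of three loops:

1. **loop** (decrement $\mathsf a$; increment $\mathsf b$ and $\mathsf c_i$);
2. **loop** (decrement $\mathsf b$; increment $\mathsf a$);
3. **loop** (decrement $\mathsf c_i$; run $R_{i-1}$).

By induction, $R_i$ has no infinite run from any configuration, since each loop decrements a counter that its body never increments.

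Suppose that $\mathsf a=a$ and $\mathsf b=\mathsf c_1=\dots=\mathsf c_i=0$. By induction again, running every loop as long as possible ends with $\mathsf a=F_{i-1}^a(a)=F_i(a)$ and with these other counters back at zero.

Start with all counters zero, increment $\mathsf a$ exactly $k$ times, and run $R_k$. This is a simple VASS $W$ of size $O(k)$. Since $\mathsf a$ grows by at most $1$ per step, $\mathrm{Ack}(k)\le L(W)<\infty$. Now apply Theorem 3.1. ∎

### 4.2 Upper Bound

For upper bounds, we may assume that $m\le n^2$. Indeed, an agent holding a good outside her $n$ best can always move to a free good among them. Keeping only the goods that are among some agent's $n$ best therefore changes neither $\mathrm{OPT}$ nor $\Lambda$.

We need two lemmas. The first is a quantitative case of the asymptotic periodicity of integer programs [Gomory, 1965]. The second is a quantitative form of Dickson's lemma.

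**Lemma 4.2.** *There is a positive integer $P\le(nU)^{O(n^2)}$, computable in polynomial time, such that $\mathrm{OPT}(t+1)-\mathrm{OPT}(t)$ is periodic with period $P$ for $t\ge P$.*

**Lemma 4.3.** *Let $K\ge\max\{d,16\}$. Suppose that each integer $t\in[K,F_{2d+2}(K)]$ is given one of at most $K$ colors and a vector $x^t\in\mathbb N^d$ with entries at most $t^2$. Then there are $s<t$ of the same color with $x^s\le x^t$.*

*Proof of the upper bound.* Let $K=\max\{P,U,n,16\}$, and suppose that some sequence is anytime optimal up to round $F_{2n+2}(K)$. For $t\ge K$, its surplus vector $x^t\in\mathbb N^n$ has entries at most $Ut\le t^2$. Color $t$ by its residue modulo $P$.

Lemma 4.3 gives $P\le s<t$ with $s\equiv t\pmod P$ and $x^s\le x^t$. Repeat rounds $s+1,\dots,t$ forever. By Lemma 4.2, each repetition faces the same increments of $\mathrm{OPT}$, and it starts with at least as much surplus as the previous one. Hence $\Lambda=\infty$.

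So every finite lifetime is less than $F_{2n+2}(K)$, for any $U$. When $U=2$ and $n$ is large, we have $K\le F_3(n)$, and thus $F_{2n+2}(K)\le F_{2n+2}^2(n)\le\mathrm{Ack}(2n+3)$. ∎

## 5 Deciding Anytime Optimality

We consider two decision problems. The first is the one that Lim et al. proved coNP-hard.

> **ANYTIME**
> **Input:** An instance and a horizon $T$ in binary.
> **Question:** Is $\Lambda\ge T$?

> **FOREVER**
> **Input:** An instance.
> **Question:** Is $\Lambda=\infty$?

Although a failure may take Ackermann-many rounds to occur, exponential space suffices to predict it.

**Theorem 5.1.** *FOREVER is EXPSPACE-complete and ANYTIME is PSPACE-complete. Both statements hold even when all values lie in $\{0,1,2\}$.*

The encoding of $T$ matters. For unary $T$, one can compute every $\mathrm{OPT}(t)$ with an NP oracle and finish with one more query, so that version lies in $\mathrm P^{\mathrm{NP}}$.

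Lim et al. showed that optimality at a single round is fixed-parameter tractable in $n$. Unless $\mathrm P=\mathrm{PSPACE}$, this does not extend to anytime optimality.

**Theorem 5.2.** *For every fixed number of agents, ANYTIME and FOREVER are in PSPACE. There is a constant $n_0$ such that both are PSPACE-hard for instances with at most $n_0$ agents and at most $n_0$ goods.*

## 6 Special Case: Two Values

We now show that the number of values in Theorems 4.1 and 5.1 cannot be reduced.

**Theorem 6.1.** *If all values lie in a common two-element set, then $\Lambda=\infty$. A sequence that is optimal at every round and has period at most $n$ can be found in polynomial time.*

*Proof.* Every agent receives one good per round, so an increasing affine change of values preserves optimality. We may thus assume that the values are $0$ and $1$.

For $X\subseteq N$, let $G(X)$ be the set of goods valued by some agent in $X$. Write
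$$\frac ap=\min\Big\{1,\ \min_{X\ne\emptyset}\frac{|G(X)|}{|X|}\Big\}$$
with integers $0\le a\le p\le n$. Counting the goods available to $X$ gives $\mathrm{OPT}(t)\le\lfloor ta/p\rfloor$.

By Hall's theorem, we can put nonnegative integer weights on the agent–good pairs of value $1$ so that each agent has total weight $a$ and each good has total weight at most $p$. To find $a/p$ and these weights, test the $O(n^2)$ candidate fractions by maximum flow and take the largest feasible one. By shifting weight around cycles, we may assume that the pairs of positive weight form a forest.

Give each edge of the forest a cyclic interval of $\mathbb Z_p$ whose length is its weight, as follows. Root each tree and work downward. At each vertex, place the intervals of its child edges consecutively, starting just after the interval of its parent edge, or anywhere at a root. The intervals at each vertex are then disjoint. At agent $i$, their union is a cyclic interval $[\phi_i,\phi_i+a)$.

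In round $s$, use the edges whose interval contains $sa\bmod p$, and complete this partial matching arbitrarily. Agent $i$ is covered by one of these edges exactly when $(sa-\phi_i)\bmod p<a$. The indicator of this event is
$$\Big\lfloor\frac{sa-\phi_i}p\Big\rfloor-\Big\lfloor\frac{(s-1)a-\phi_i}p\Big\rfloor .$$
Summing over $s\le t$ gives $v_i^t\ge\lfloor(ta-\phi_i)/p\rfloor-\lfloor-\phi_i/p\rfloor\ge\lfloor ta/p\rfloor$. ∎

## 7 Conclusion

We studied how long exact maximin fairness can be sustained in repeated matching. With two values it lasts forever. With the values $0$, $1$, and $2$, it can last for Ackermann-many rounds and then fail, and predicting whether it will fail is EXPSPACE-complete.

Several questions remain. The constant $n_0$ in Theorem 5.2 is large, and we do not know the complexity for three agents. Our construction uses the identity $1+1+2=0+2+2$, so other three-element value sets may behave differently. It would also be interesting to determine the longest finite lifetime under identical valuations.

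# Appendix

## A Omitted Proofs in Section 3

*Proof of Lemma 3.2.* The VAS has one coordinate per counter, one per state, three *clock* coordinates, and one *start* coordinate. Its vectors are as follows, with unspecified entries zero.

- The *start vector* is $-1$ on every counter, on every state other than the initial one, and on the start coordinate. On the clock it is $(1,0,-1)$.
- Each transition $(q,\delta,q')$ gives three vectors. Each is $\delta$ on the counters, $-1$ on $q$, and $+1$ on $q'$. On the clock they are the three cyclic shifts of $(-2,1,1)$.

The clock begins at $(1,1,1)$, so only the start vector can be applied first. The start coordinate prevents it from being applied again. After this step, the counters equal $w$, the state coordinates indicate the initial state, and the clock is $(2,1,0)$.

From then on, the clock cycles through $(2,1,0)$, $(0,2,1)$, $(1,0,2)$, and always permits exactly one of the three shifts. The remaining steps therefore correspond exactly to the steps of $W$. ∎

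*Proof of Lemma 3.3.* Assign prices $\pi(h_e)=2$ and $\pi(g_y)=1$, and give all other goods price $0$. Define
$$(\omega_i,\theta_i)=\begin{cases}(1,0)&\text{for switches,}\\(1,1)&\text{for vertex agents in }Y,\\(2,1)&\text{for sensors and vertex agents in }Z.\end{cases}$$
From the table of values, every control agent $i$ and every good $g$ satisfy
$$\omega_i(u_i(g)-\theta_i)\le\pi(g).\tag{2}$$
Since $|Y|=|Z|$, we also have
$$\sum_{i\text{ control}}\omega_i\left(\tfrac43-\theta_i\right)=\tfrac43|E|+\tfrac13|Y|+\tfrac23(|E|+|Z|)=2|E|+|Y|=\sum_{g\in G}\pi(g).$$
Summing (2) over the control agents in a matching proves (1).

Now suppose that every control agent receives exactly $4$ in a block. Then (1) is tight in all three rounds. So in each round, every good of positive price goes to a control agent, and (2) is tight for every control agent and her good. This has two consequences.

- Every good of positive price goes to an agent who values it positively.
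- Sensors and vertex agents never receive value $0$. Each therefore receives $2,1,1$ in some order.

(a) For $j\le2$, the sensor of $e_{cj}$ takes $f_{cj}$ twice. Counter $c$ thus gets each of $f_{c0},f_{c1},f_{c2}$ at most once. Since $x_c\ge1$, her total is at most $x_c+2+2$.

(b) A switch $a_e$ with $e=yz$ can reach $4$ in only two ways. Either she takes $h_e$ twice and receives $0$ once, or she takes $h_e$ once and $g_y$ twice. Let $\mu$ be the set of edges of the second kind.

Agent $y$ takes $g_y$ exactly once, and switches take it in the other two rounds. So exactly one edge of $\mu$ meets $y$. The good $h_e$ always goes to $a_e$, $s_e$, or $z$, and $s_e$ takes it exactly once. So $z$ takes $h_e$ if and only if $e\in\mu$, and hence exactly one edge of $\mu$ meets $z$. Thus $\mu=\mu_\tau$ for some $\tau\in V$.

If $e\notin\mu_\tau$, then $a_e$ must take $h_e$ in the first round to receive positive value. The sensor $s_e$ then takes a good in $L_e$. The $|X|$ sensors of a closed gate $X$ have only $|X|-1$ pool goods, so one of them takes the target.

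By $(\ast)$, every $f_{cj}$ with $j\le1-\tau_c$ is taken by a gate sensor in the first round. If also $j\le2$, the sensor of $e_{cj}$ takes it in the other two rounds, so counter $c$ never gets it. Her total is therefore at most $2+2+1$, $2+1+1$, $1+1+1$, or $0+1+1$ for $\tau_c=1,0,-1,-2$, respectively. In each case this equals $4+\tau_c$. ∎

*Proof of Lemma 3.4.* Fix $\tau\in V$, chosen arbitrarily for part (a), and a function $r:E\to\{1,2,3\}$ specified below. Sensor $s_e$ takes $h_e$ in round $r(e)$.

- If $e\notin\mu_\tau$, then $a_e$ takes $h_e$ in the other two rounds, and nothing in round $r(e)$.
- If $e=yz\in\mu_\tau$, then $a_e$ takes $h_e$ in one of the other two rounds, and $z$ takes it in the remaining one. The good $g_y$ goes to $y$ while $a_e$ holds $h_e$, and to $a_e$ otherwise.

Vertex agents take their private goods in their remaining rounds. Since $\mu_\tau$ is a perfect matching, these assignments do not conflict, and every switch and vertex agent receives $4$.

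It remains to give each sensor a good in $L_e$ in her other two rounds, and to serve the counters. A sensor outside the gates takes the unique good in $L_e$. The sensors of a gate $X$ fit into its pool in any round that equals $r(e)$ for some $e\in X$.

(a) Let $r$ take all three values on every gate, set $r(e_{cj})=j+1$, and define $r$ arbitrarily elsewhere. No gate needs its target. Counter $c$ takes $f_{cj}$ in round $j+1$ for $j=0,1,2$.

(b) In each gate, set $r=2$ on one of its edges in $Q_*$ and $r=3$ on another. If the gate is not closed, also set $r=1$ on one of its edges in $\mu_\tau$. Set $r(e_{cj})=1$ if $j\le1-\tau_c$, and $r(e_{cj})=j+1$ otherwise. Set $r=2$ on all remaining edges.

We have $r(e)=1$ only for edges of $\mu_\tau$, so every control agent has positive value in the first round. A pool is too small only in the first round of a closed gate, and then one sensor takes the target $f_{cj}$. This good is free: by $(\ast)$ no other closed gate has the same target, and if $j\le2$ then $r(e_{cj})=1$.

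Counter $c$ takes $f_{cj}$ in round $j+1$ for each $j\in\{1,2\}$ with $j>1-\tau_c$. In her other rounds she takes $f_{c3}$, except that she takes nothing in the first round if $\tau_c=-2$. This gives the stated values. ∎

## B Omitted Proofs in Section 4

We use the proximity theorem of Cook et al. [1986]. Consider a linear program with $\nu$ variables and an integer constraint matrix whose subdeterminants are at most $\Delta$ in absolute value. Suppose that both it and its integer version have optimal solutions. Then every optimal solution of the linear program is within $\ell_\infty$-distance $\nu\Delta$ of an optimal integer solution.

*Proof of Lemma 4.2.* A bipartite multigraph of maximum degree $t$ splits into $t$ partial matchings. Hence $\mathrm{OPT}(t)$ is the maximum of $b$ over nonnegative integer solutions $\xi=(A,\alpha,\beta,b)$ of
$$\sum_gA_{ig}=t,\qquad\sum_iA_{ig}+\alpha_g=t,\qquad\sum_gu_i(g)A_{ig}-\beta_i-b=0$$
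for all $i\in N$ and $g\in G$. There are $\nu=nm+n+m+1$ variables, and all subdeterminants are at most $\Delta=((2n+m)U)^{2n+m}$ in absolute value.

Let $\xi^*$ be an optimal vertex of the linear relaxation for $t=1$, with value $\lambda$. Then $t\xi^*$ is optimal for the relaxation at every $t$. Let $p$ be the least positive integer for which $p\xi^*$ is integral. Cramer's rule gives $p\le\Delta$. Put $P=p\nu\Delta$, which is $(nU)^{O(n^2)}$ because $m\le n^2$.

Adding $p\xi^*$ to an optimal solution shows that $\mathrm{OPT}(t+p)\ge\mathrm{OPT}(t)+p\lambda$.

Conversely, let $t\ge P$, and take an optimal integer solution $\xi$ for $t+p$ within distance $\nu\Delta$ of $(t+p)\xi^*$. We claim that $\xi-p\xi^*\ge0$. This is clear in coordinates where $\xi^*_k=0$. In the others, $\xi_k^*\ge1/p$, so
$$\xi_k-p\xi_k^*\ge t\xi_k^*-\nu\Delta\ge0.$$
Thus $\xi-p\xi^*$ is feasible for $t$, and $\mathrm{OPT}(t+p)=\mathrm{OPT}(t)+p\lambda$ for all $t\ge P$. Since $p$ divides $P$, the lemma follows. ∎

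*Proof of Lemma 4.3.* We use induction on $d$. For $d=0$, the statement is the pigeonhole principle.

Let $d\ge1$ and suppose that there is no such pair. Write $F=F_{2d}$, and let $K_j=F^{2j}(K)$ for $0\le j\le K$. All these numbers lie in the given range, because
$$F^{2K}(K)\le F_{2d+1}^2(K)\le F_{2d+2}(K).$$
We claim that for each $j<K$, the interval $(K_j,K_{j+1}]$ contains a color that is absent from $[K,K_j]$. This yields $K+1$ colors, a contradiction.

Put $a=K_j$. Since $a\ge16$, we have $a^4\le F_2(a)\le F(a)$. So $J=[a^4,F(a^4)]$ is contained in $(K_j,K_{j+1}]$.

If the claim fails, then every $t\in J$ has the color of some $s\in[K,a]$. Hence $x^t_i<x^s_i\le a^2$ for some coordinate $i$. Recolor $t$ by the triple consisting of its old color, $i$, and $x_i^t$, and delete coordinate $i$ from $x^t$. There are at most $Kda^2\le a^4$ new colors.

The induction hypothesis, with $a^4$ in place of $K$, gives $s<t$ in $J$ with the same new color such that the shortened $x^s$ is at most the shortened $x^t$. The deleted entries have the same position and value, so $x^s\le x^t$. This contradicts our assumption and proves the claim. ∎

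## C Omitted Proofs in Section 5

*Proof of the upper bounds in Theorems 5.1 and 5.2.* Given $t$ in binary, we can compute $\mathrm{OPT}(t)$ in polynomial space by enumerating the matrices $A$ in the proof of Lemma 4.2. For ANYTIME, guess the matchings one at a time, store only $t$ and the agents' totals, and check the surpluses after each round. Savitch's theorem gives membership in PSPACE.

For FOREVER, form a VASS with $n$ counters and states $0,\dots,2P$, where state $2P$ is identified with state $P$. For each $t<2P$ and each matching $M$, add a transition from $t$ to $t+1$ with update
$$\big(u_i(M(i))-\mathrm{OPT}(t+1)+\mathrm{OPT}(t)\big)_{i\in N}.$$
Start in state $0$ with all counters zero. By Lemma 4.2, the counters record the surpluses, so runs correspond to anytime optimal sequences. Add one more counter that every transition increments. Then infinitely many configurations are reachable if and only if $\Lambda=\infty$.

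This VASS has exponentially many states and numbers of polynomial bit length. Any bit of its description can be computed in polynomial space. The algorithm of Rosier and Yen, together with Savitch's theorem, therefore decides FOREVER in space $2^{O(n\log n)}$ times a polynomial in the input length. This is exponential in general and polynomial for fixed $n$. ∎

*Proof of the lower bounds in Theorem 5.1.* For FOREVER, combine Lipton's theorem with Theorem 3.1 for $w=0$.

For ANYTIME, fix a PSPACE-complete language. Take a deterministic one-tape Turing machine that uses polynomial space, halts on no-instances, and runs forever on yes-instances. Given an input, build a simple VASS whose state records the machine's state and head position. For each tape cell and symbol, one counter equals $1$ if the cell holds that symbol and $0$ otherwise.

Each machine step takes two transitions through a fresh intermediate state. The first decrements the counter of the symbol read, and the second increments the counter of the symbol written. Let $H$ be the number of machine configurations within the space bound. The input is a yes-instance if and only if $L(W)\ge2H$. By Theorem 3.1, this is equivalent to $\Lambda\ge3(2H+2)$. The initial counters are $0$ or $1$, so all values lie in $\{0,1,2\}$. ∎

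*Proof of the lower bounds in Theorem 5.2.* Encode the two halves of the tape of the machine above as integers, in the usual way. This gives a fixed deterministic counter machine in which each step increments a counter, decrements a positive counter, or finds that a counter is zero. From an input we can compute, in polynomial time, the initial counter values and binary numbers $B,H\ge1$ such that:

- no counter ever exceeds $B$;
- the machine makes at least $H$ steps if and only if the input is a yes-instance.

For the second property, let $H$ be the number of configurations with all counters at most $B$.

We build a fixed simple VASS $W$. Add a spare counter, initially $0$. Give every counter $c$, including the spare one, a complement $\bar c$, initialized and updated so that $c+\bar c=B$. Also add a *fuel* counter, initially $H$.

Replace each branch of each instruction by a gadget. Its first transition decrements the fuel and performs the increment or decrement, if there is one. The gadget then runs

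1. **loop** (decrement $\bar c$; increment $c$);
2. **loop** (decrement $c$; increment $\bar c$).

Here $c$ is the tested counter if the branch asserts that it is zero, and the spare counter otherwise. Each iteration takes two transitions, and leaving a loop takes one.

Each loop makes at most $B$ iterations, so a visit to a gadget takes at most $4B+3$ transitions. This number is attainable if $c=0$ on entry. Conversely, attaining it forces $c=0$ both before and after the loops.

A run enters at most $H$ gadgets. So a run of length $D=H(4B+3)$ must complete $H$ gadgets, each at full length, and it then simulates $H$ steps of the machine correctly. Hence $L(W)\ge D$ if and only if the input is a yes-instance.

Only the initial counter values of $W$ depend on the input. Theorem 3.1 thus gives an instance with a constant number of agents and goods, in which $\Lambda\ge3(D+2)$ if and only if the input is a yes-instance. This proves hardness of ANYTIME.

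For FOREVER, use Remark 3.5 to add a counter, initially zero, that gains $1/D$ on every transition of $W$. From every state of $W$, add a transition that decreases this counter by $1$ and enters a new two-state cycle with no updates. Since $W$ has no infinite run, the new system has one if and only if $L(W)\ge D$. The numbers of agents and goods are again constant. ∎
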